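\documentclass[10pt]{scrartcl}

\usepackage{amsmath, amssymb, amsthm, mathtools, fullpage}
\usepackage[round]{natbib}

\newcommand*{\ppara}[1]{\noindent\textbf{\textsf{#1}}\,\,}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\dhh}{d_{\textup{H}}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\EE}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\TT}{\mathbb{T}}
\newcommand*{\ZZ}{\mathbb{Z}}
\newcommand*{\NN}{\mathbb{N}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\muM}{\mu_N^{\textup{M}}}
\newcommand*{\muS}{\mu_N^{\textup{S}}}
\newcommand*{\norm}[1]{\Vert #1 \Vert}
\newcommand*{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
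\numberwithin{equation}{section}

\begin{document}

\title{How much noise does a probabilistic integrator need?
A cube-root law for Bayesian inversion of rough incompressible flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\ppara{Abstract:}
We ask whether the noise in a probabilistic ODE integrator, usually analysed as an extra source of error, can be the reason that a Bayesian posterior converges.
The unknown is the initial position of a particle carried by a bounded, measurable, divergence-free vector field with a unique flow.
For Euler's method with step $\tau$ and Gaussian perturbations of size $\eps\sqrt{\tau}$, $\eps\to0$, we prove that the sample and marginal posteriors converge in the Hellinger metric for all such problems in dimension $d\geq3$ if and only if $\eps^3/\tau$ stays bounded away from zero.
On the customary scale $\tau^{p+1/2}$ this means $0<p\leq1/3$, whereas the standard theory takes $p\geq1$.
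For the midpoint, Heun, classical Runge--Kutta and Dormand--Prince methods, no vanishing noise level is sufficient.

\smallskip
\ppara{Keywords:} Bayesian inverse problem, random forward model, probabilistic numerics, regular Lagrangian flow, regularisation by noise, Euler--Maruyama method.

\smallskip
\ppara{2020 Mathematics Subject Classification:} 62F15, 65L20, 65C30, 34A36, 60H50.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the forward model of a Bayesian inverse problem (BIP) involves a differential equation, the posterior that is computed depends on the numerical integrator.
Probabilistic integrators \citep{Conrad2017} represent the resulting uncertainty by adding a random perturbation, of size $\tau^{p+1/2}$, to each step of length $\tau$.
The likelihood is then random.
Conditioning on the perturbations gives a \emph{sample posterior} $\muS$, and averaging the likelihood over them gives a \emph{marginal posterior} $\muM$.

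Building on \citet{StuartTeckentrup2018}, \citet{LST2018} bounded the Hellinger distances from $\muS$ and $\muM$ to the exact posterior $\mu$ by moments of the error in the log-likelihood.
They applied these bounds to probabilistic integrators with $p\geq1$ and Lipschitz flows, using the estimates of \citet{LSS2019}.
In that setting the underlying deterministic method already converges, and the noise only has to be small enough to do no harm.
However, their general bounds ask much less of the integrator: its error need only be small on average over the prior.
When the unknown is an initial condition, this is the sense in which flows of rough vector fields are defined \citep{DiPernaLions1989, Ambrosio2004}.
It is therefore natural to ask whether, for such fields, the noise can be \emph{needed} for the posterior to converge, and if so how much of it.

This paper answers the question for bounded, measurable, divergence-free vector fields.
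The model problem is to locate the release point of a tracer in an incompressible fluid from later observations, a simple instance of Lagrangian data assimilation \citep{Apte2008}.
We assume only that the exact flow is unique, so that there is an exact posterior to approximate.
For Euler's method in dimension $d\geq3$, convergence for all such problems holds precisely when $p\leq1/3$.
For the usual explicit methods of higher order it holds for no $p>0$.

The closest earlier results concern either smoother fields or noise of fixed strength.
For Sobolev fields, convergence of deterministic Euler and $\theta$-methods to the flow was studied by \citet{LondonoOlivera2019}, \citet{Cortopassi2024} and \citet{Ciampa2025}; the last two works in general mollify the field first.
For bounded measurable drift, \citet{BencheikhJourdain2020} showed that the Euler--Maruyama method approximates a diffusion in total variation with order $1/2$, and with order $1$ up to a logarithm if the divergence is suitably integrable.
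There the diffusion coefficient is fixed, whereas an ODE solver must send it to zero with the step size.
\citet{Pavliotis2009} observed that the Euler--Maruyama method can be badly wrong for smooth cellular flows at small diffusivity over long times, and proposed volume-preserving alternatives; our counterexamples exploit the same loss of volume preservation.
Random evaluation times are known to help when the field is rough in time \citep{KruseWu2017}.
Finally, the zero-noise limit of the exact diffusion can fail to select a flow when the ODE has many \citep{Galeati2026}.
That obstruction plays no role here, since in our counterexamples every trajectory is unique.
We know of no earlier necessary and sufficient relation between noise and step size for this class of fields.

Section~\ref{sec:setup} fixes the notation.
Section~\ref{sec:euler} states the cube-root law for Euler's method, together with the estimate on numerical compression that underlies it.
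Section~\ref{sec:rk} applies the construction behind the lower bound to Runge--Kutta methods, and Section~\ref{sec:conclusions} discusses the scope of the results.
All proofs are collected in an appendix that follows the references.

\section{Setup and notation}
\label{sec:setup}

\subsection{Incompressible flows}

Let $\TT^d\defeq(\R/2\pi\ZZ)^d$, and let $\lambda$ denote the uniform probability measure on a torus of any dimension.
We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\lambda)$, using the Frobenius norm pointwise for tensor fields.
Functions on $\TT^d$ are identified with periodic functions on $\R^d$, and paths are lifted to $\R^d$ so as to start in $[-\pi,\pi)^d$.

Let $f\colon\TT^d\to\R^d$ be bounded, Borel measurable, and divergence-free in the sense of distributions.
We consider
\begin{equation}
\label{eq:ivp}
z(t)=u+\int_0^t f(z(t'))\,\rd t',\qquad 0\leq t\leq1 .
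\end{equation}
An \emph{incompressible ensemble} for $f$ is a random path $Y$ that almost surely solves \eqref{eq:ivp} with $u=Y(0)$, and such that $Y(t)$ has law $\lambda$ on $\TT^d$ for every $t$.
This is a generalised flow in the sense of \citet{Brenier1989}, carried by solutions of the ODE.
At least one such ensemble always exists; this standard fact also follows from Proposition~\ref{prop:limits} below.

\begin{assumption}
\label{ass:unique}
There is a Borel map $u\mapsto z(\cdot\,;u)\in C([0,1];\R^d)$ such that every incompressible ensemble for $f$ satisfies $Y=z(\cdot\,;Y(0))$ almost surely.
\end{assumption}

Under this assumption, $z(\cdot\,;u)$ solves \eqref{eq:ivp} for almost every $u$, and each map $z(t;\cdot)$ preserves $\lambda$.
The assumption holds if \eqref{eq:ivp} has exactly one solution for every $u$.
It also holds for all divergence-free fields of bounded variation \citep{Ambrosio2004}.

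\subsection{Randomised integrators and their posteriors}

An \emph{admissible BIP} consists of a field $f$ as above that satisfies Assumption~\ref{ass:unique}, a prior $\mu_0\ll\lambda$ for $u$, a continuous observation operator $O\colon C([0,1];\TT^d)\to\R^J$, data $y\in\R^J$, and a positive-definite noise covariance $\Gamma$.
Its potential and posterior are
\[
\Phi(u)\defeq\tfrac12\bigl|\Gamma^{-1/2}\bigl(O(z(\cdot\,;u))-y\bigr)\bigr|^2,
\qquad
\frac{\rd\mu}{\rd\mu_0}\defeq\frac{e^{-\Phi}}{Z},
\qquad
Z\defeq\EE_{\mu_0}[e^{-\Phi}]>0 .
\]

Let $W$ be a standard Brownian motion in $\R^d$, independent of $u$, with law $\nu$.
For $N\in\NN$ put $\tau\defeq1/N$, and let $\eps=\eps_N\geq0$.
Given a one-step method $\Psi^\tau$, the randomised integrator is
\begin{equation}
\label{eq:scheme}
X_0\defeq u,\qquad X_{k+1}\defeq\Psi^\tau(X_k)+\eps\,\bigl(W_{(k+1)\tau}-W_{k\tau}\bigr),\qquad 0\leq k<N.
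\end{equation}
Euler's method is $\Psi^\tau(x)=x+\tau f(x)$.
The noise in one step has size $\delta\defeq\eps\sqrt\tau$, so $\eps=\tau^p$ corresponds to the exponent $p$ of \citet{Conrad2017} and \citet{LST2018}.

Let $X^N$ be the piecewise linear path with $X^N(k\tau)=X_k$, and define $\Phi_N$ like $\Phi$, with $X^N$ in place of $z$.
The sample and marginal posteriors are given by
\[
\frac{\rd\muS}{\rd\mu_0}\defeq\frac{e^{-\Phi_N}}{\EE_{\mu_0}[e^{-\Phi_N}]},
\qquad
\frac{\rd\muM}{\rd\mu_0}\defeq\frac{\EE_\nu[e^{-\Phi_N}]}{\EE_{\mu_0\otimes\nu}[e^{-\Phi_N}]} .
\]
We use the Hellinger metric $\dhh(\mu,\mu')^2\defeq\frac12\int(\sqrt{\rd\mu}-\sqrt{\rd\mu'})^2$, which equals $1$ for mutually singular measures.
The following elementary variant of Theorems~3.1 and~3.2 of \citet{LST2018} is all the stability that we need.

\begin{lemma}
\label{lem:stability}
For any measurable potentials $\Phi$ and $\Phi_N$ with values in $[0,\infty)$, the first deterministic and the second random,
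\[
\max\Bigl\{\dhh(\mu,\muM)^2,\ \EE_\nu\bigl[\dhh(\mu,\muS)^2\bigr]\Bigr\}
\leq Z^{-1}\,\EE_{\mu_0\otimes\nu}\bigl|e^{-\Phi}-e^{-\Phi_N}\bigr| .
\]
\end{lemma}

\section{A cube-root law for the randomised Euler method}
\label{sec:euler}

In this section $\Psi^\tau$ is Euler's method.
If $f$ is continuous and solutions of \eqref{eq:ivp} are unique, then Peano's compactness argument gives convergence for every sequence $\eps_N\to0$.
If $f$ is only measurable, then the numerical trajectories may gather in a small set on which $f$ takes unrepresentative values.
The exact flow cannot do this, because it preserves volume.
The question is how much noise prevents the integrator from doing it.

\subsection{Sufficient noise}

\begin{theorem}[Convergence of the sample and marginal posteriors]
\label{thm:sufficient}
Let $d\geq1$, and suppose that
\begin{equation}
\label{eq:cube}
\eps_N\to0\qquad\text{and}\qquad\liminf_{N\to\infty}N\eps_N^3>0 .
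\end{equation}
Then, for every admissible BIP, $\sup_t|X^N(t)-z(t;u)|\to0$ in $\mu_0\otimes\nu$-probability, and
\begin{equation}
\label{eq:convergence}
\dhh(\mu,\muM)\to0,\qquad \EE_\nu\bigl[\dhh(\mu,\muS)^2\bigr]\to0 .
\end{equation}
\end{theorem}

The integrator evaluates $f$ once per step and does not smooth it.
The main ingredient of the proof is the following bound on how far the integrator is from preserving volume.

\begin{proposition}
\label{prop:density}
Let $f$ be Borel and divergence-free with $|f|\leq M$.
Suppose that $0<\eps\leq1\leq M$ and $\theta\defeq M\sqrt\tau/\eps\leq1/5$.
Let $X_0\sim\lambda$, and let $\rho_k$ be the density of $X_k$ on $\TT^d$ with respect to $\lambda$.
Then, for an absolute constant $C$,
\begin{equation}
\label{eq:density}
\frac1N\sum_{k=1}^N\norm{\rho_k-1}^2\leq2\kappa^2\Bigl(\exp\Bigl(CM^6\frac{\tau^2}{\eps^6}\Bigr)-1\Bigr),
\end{equation}
where, with the infimum taken over smooth matrix fields $F$,
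\[
\kappa\defeq\theta+\inf_F\Bigl(\norm{M^{-2}f\otimes f-F}+\eps^2\norm{\Div F}\Bigr).
\]
\end{proposition}

Taking $F=0$ shows that $\kappa\leq6/5$.
Thus, for $\eps=\tau^p$ with $p<1/3$, the root-mean-square compression is $O(\tau^{1-3p})$, uniformly over all divergence-free fields bounded by $M$ and over all dimensions.
The factor $\kappa$ handles the endpoint $p=1/3$: under \eqref{eq:cube} the exponential stays bounded, while $\kappa\to0$ for each fixed $f$.

\begin{proposition}
\label{prop:limits}
Let $f$ be bounded, Borel and divergence-free, let $X_0\sim\lambda$, and assume \eqref{eq:cube}.
Then the paths $X^N$ are tight in $C([0,1];\R^d)$, and each of their limit points in law is an incompressible ensemble for $f$.
\end{proposition}

Assumption~\ref{ass:unique} is not needed here; it is used only to identify the limit.
Given Proposition~\ref{prop:density}, the passage to the limit follows the stability argument of \citet{Ambrosio2004}.

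\subsection{Insufficient noise}

The next result shows that the second condition in \eqref{eq:cube} cannot be weakened at all.
It includes the deterministic Euler method, $\eps_N=0$.

\begin{theorem}[Failure of both posteriors below the threshold]
\label{thm:necessary}
Let $d\geq3$, and suppose that $\eps_N\to0$ and $\liminf_N N\eps_N^3=0$.
For every $\alpha<1$ there is an admissible BIP such that
\begin{enumerate}
\item[(a)] $|f|\leq4$, and \eqref{eq:ivp} has exactly one solution for every $u$;
\item[(b)] $\mu_0$ is uniform on a box, and $O$ is a smooth $\R^2$-valued function of the final position;
\item[(c)] $\displaystyle\limsup_{N\to\infty}\ \min\bigl\{\dhh(\mu,\muM),\ \EE_\nu[\dhh(\mu,\muS)]\bigr\}\geq\alpha$.
\end{enumerate}
\end{theorem}

The field, prior and data in this theorem do not depend on $N$.
Along a sequence of refinements, the computed posteriors are nearly singular to the true one.
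Marginalising over the noise does not help.

\begin{corollary}
\label{cor:p}
Let $d\geq3$ and $\eps=c\tau^p$ with $c,p>0$.
Each of the two limits in \eqref{eq:convergence} holds for all admissible BIPs if and only if $p\leq1/3$.
\end{corollary}

One might have expected the threshold $p=1/2$, at which the random step $\delta$ and the deterministic step $\tau$ are equal.
The following informal account explains why more noise is needed.
An Euler step preserves volume only to first order.
In a field of eddies of diameter $\delta\gg\tau$, it therefore distorts the particle density by a relative amount $(\tau/\delta)^2=\tau/\eps^2$.
A transverse velocity that has mean zero, but is correlated with this distortion, then produces a spurious drift of size $\tau/\eps^2$, and this drift need not be divergence-free.
Over unit time it dominates the noise exactly when $\tau/\eps^2\gg\eps$.

The proof uses such a drift to collect the numerical trajectories in thin layers, which a shear then carries away.
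The drift is computed with a corrector, as in the analysis of numerical time averages by \citet{Mattingly2010}.
We choose the corrector first and define the field from it, so no information about invariant measures is required.
One trap is built for each step size in a sequence, and the traps are stacked in shrinking slabs, a device that goes back to \citet{Aizenman1978}.

\section{Application: Runge--Kutta methods of higher order}
\label{sec:rk}

Since the obstruction above comes from a second-order error, it is tempting to remove it with a more accurate method.
Consider an explicit Runge--Kutta method with stage points $\Xi_1,\dots,\Xi_I$:
\begin{equation}
\label{eq:rk}
\Xi_i(x)\defeq x+\tau\sum_{j<i}a_{ij}f(\Xi_j(x)),\qquad
\Psi^\tau(x)\defeq x+\tau\sum_{i}b_if(\Xi_i(x)),\qquad\sum_ib_i=1 .
\end{equation}
Its nodes are $c_i\defeq\sum_ja_{ij}$.

\begin{assumption}
\label{ass:rk}
The method \eqref{eq:rk} has $b_1\neq1$, and $c_i\neq0$ for all $i\geq2$.
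\end{assumption}

The explicit midpoint rule, Heun's method, the classical fourth-order method and the Dormand--Prince method all satisfy this assumption.
Negative weights are allowed.

\begin{theorem}[No vanishing noise suffices]
\label{thm:rk}
Let $d\geq3$, let $\Psi^\tau$ satisfy Assumption~\ref{ass:rk}, and let $(\eps_N)$ be any positive sequence tending to zero.
For every $\alpha<1$ there is an admissible BIP with properties (a)--(c) of Theorem~\ref{thm:necessary}.
\end{theorem}

In particular, at $\eps=\tau^{1/3}$ there is a problem on which the randomised fourth-order method fails although the randomised Euler method converges.
The reason is that \eqref{eq:scheme} adds no noise between stages.
The stage maps can therefore distort the density by an amount of order one on scales far below $\delta$, and the method evaluates $f$ before any noise has removed the distortion.
The spurious drift is then of order one, instead of $\tau/\eps^2$.

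\section{Concluding remarks}
\label{sec:conclusions}

For rough incompressible flows, the noise in a probabilistic integrator can decide whether the posterior converges at all.
In dimension three and higher, the randomised Euler method gives the correct posterior for every admissible BIP exactly when its vanishing noise amplitude is at least a constant multiple of $\tau^{1/3}$.
The usual advice for smooth problems, to use a method of high order and match $p$ to that order, thus fails on both counts in this class.
The robustness has a price, since even for $f=0$ the paths then have errors of size $\tau^{1/3}$.

Proposition~\ref{prop:density} is quantitative, but Theorem~\ref{thm:sufficient} gives no rate, as Assumption~\ref{ass:unique} supplies no modulus of stability for the flow.
The negative results concern the integrator \eqref{eq:scheme} with constant steps.
They say nothing about methods that smooth $f$ or use correlated perturbations.
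We have not determined whether $1/3$ is also the threshold in dimension two.

\section*{Appendix: Proofs of Results}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $g,g'\geq0$ have $\mu_0$-integrals $Z,Z'\in(0,\infty)$.
Since $(\sqrt a-\sqrt b)^2\leq|a-b|$, the squared Hellinger distance between the measures with densities $g/Z$ and $g'/Z'$ is at most
\[
\frac12\EE_{\mu_0}\Bigl|\frac gZ-\frac{g'}{Z'}\Bigr|
\leq\frac{\EE_{\mu_0}|g-g'|+|Z-Z'|}{2Z}\leq\frac{\EE_{\mu_0}|g-g'|}{Z}.
\]
Take $g=e^{-\Phi}$.
For the sample posterior, take $g'=e^{-\Phi_N}$ and integrate over $\nu$.
For the marginal posterior, take $g'=\EE_\nu[e^{-\Phi_N}]$ and use Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Note that $M\tau=\theta\delta$ and $\delta=\theta\eps^2/M$.
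Put $\beta\defeq32\theta^2$, and let $A$ and $R$ be the Fourier multipliers with symbols
\[
A(j)\defeq e^{\delta^2|j|^2/2}-1,\qquad R(j)\defeq\frac{\beta}{\beta+A(j)}\in(0,1],\qquad j\in\ZZ^d.
\]
Each $\rho_k$ is smooth. Define
\[
v_k\defeq\rho_k-1,\qquad\phi_k\defeq Rv_k,\qquad E_k\defeq\ip{v_k}{\phi_k},\qquad D_k\defeq\ip{v_k}{A\phi_k},
\]
so that $E_k,D_k\geq0$ and $E_0=D_0=0$.
From $v_k=\phi_k+\beta^{-1}A\phi_k$ we obtain
\begin{equation}
\label{eq:identities}
\norm{v_k}^2=E_k+\beta^{-1}D_k,\qquad D_k=\ip{\phi_k}{A\phi_k}+\beta^{-1}\norm{A\phi_k}^2 .
\end{equation}
Since $\delta^2|j|^2\leq2A(j)$, it follows that
\begin{equation}
\label{eq:derivatives}
\delta\norm{\nabla\phi_k}\leq\sqrt{2D_k},\qquad
\tfrac12\delta^2\norm{\nabla^2\phi_k}\leq\norm{A\phi_k}\leq\sqrt{\beta D_k}.
\end{equation}

\emph{Step 1: an energy inequality.}
Fix $k$ and write $\phi\defeq\phi_{k+1}$.
Convolution with the law of one noise increment is the multiplier $(1+A)^{-1}$.
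Computing $\EE[((1+A)\phi)(X_{k+1})]$ from \eqref{eq:scheme} therefore gives
\[
\ip{(1+A)\phi}{\rho_{k+1}}=\int\phi(x+\tau f(x))\rho_k(x)\,\rd\lambda(x).
\]
Subtract $\ip{\phi}{\rho_k}$ from both sides.
As $A(0)=0$, the left-hand side becomes $\ip{Rv_{k+1}}{v_{k+1}-v_k}+D_{k+1}$.
By polarisation and $R\geq R^2$,
\begin{equation}
\label{eq:energy}
\tfrac12(E_{k+1}-E_k)+\tfrac12\norm{\phi-\phi_k}^2+D_{k+1}
\leq\int\bigl(\phi(x+\tau f(x))-\phi(x)\bigr)\rho_k(x)\,\rd\lambda(x).
\end{equation}

\emph{Step 2: Taylor expansion.}
The Fourier coefficients of $\phi$ have Gaussian decay.
Hence $\phi(x+\tau f(x))-\phi(x)=\sum_{n\geq1}T_n(x)$ uniformly in $x$, where $T_n\defeq\tau^n\nabla^n\phi[f,\dots,f]/n!$.
For $t\geq0$ and $n\geq2$ we have
\[
t^{n-2}\leq(n-2)!\,e^t\leq(n-2)!\,e^{1+t^2/4}\qquad\text{and}\qquad t^2e^{t^2/4}\leq2(e^{t^2/2}-1).
\]
Thus $(\delta|j|)^n\leq6(n-2)!\,A(j)$, and Parseval's identity gives
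\begin{equation}
\label{eq:taylor}
\norm{T_n}\leq\frac{(\theta\delta)^n}{n!}\norm{\nabla^n\phi}\leq\frac{6\theta^n}{n(n-1)}\norm{A\phi},\qquad n\geq2 .
\end{equation}
Let $T\defeq\sum_{n\geq2}T_n$.
Then $\norm T\leq6\theta^2\norm{A\phi}$ and $\norm{T-T_2}\leq3\theta^3\norm{A\phi}$.
The right-hand side of \eqref{eq:energy} equals $\ip{T_1}{\rho_k}+\ip{T}{v_k}+\ip{T}{1}$.

\emph{Step 3: the three terms.}
Since $f$ is divergence-free, $\ip{T_1}{1+\phi}=\tau\int f\cdot\nabla(\phi+\phi^2/2)\,\rd\lambda=0$.
Also $\rho_k-(1+\phi)=\beta^{-1}A\phi_k+\phi_k-\phi$.
By \eqref{eq:derivatives} and the choice of $\beta$,
\[
\ip{T_1}{\rho_k}\leq\theta\sqrt{2D_{k+1}}\Bigl(\sqrt{D_k/\beta}+\norm{\phi-\phi_k}\Bigr)
\leq\tfrac18(D_k+D_{k+1})+\theta^2D_{k+1}+\tfrac12\norm{\phi-\phi_k}^2 .
\]
By \eqref{eq:identities} and \eqref{eq:derivatives},
\[
\ip{T}{v_k}\leq6\theta^2\sqrt{D_{k+1}}\sqrt{\beta E_k+D_k}\leq\tfrac18D_{k+1}+72\theta^4(\beta E_k+D_k).
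\]
For the last term, write $M^{-2}f\otimes f=(M^{-2}f\otimes f-F)+F$ in $T_2$, and integrate the second part by parts:
\[
|\ip{T_2}{1}|\leq\tfrac12\theta^2\delta^2\Bigl(\norm{M^{-2}f\otimes f-F}\,\norm{\nabla^2\phi}+\norm{\Div F}\,\norm{\nabla\phi}\Bigr).
\]
Using \eqref{eq:derivatives}, $\sqrt\beta\leq6\theta$, $\delta\leq\theta\eps^2$, and the bound on $T-T_2$, we get
\[
\ip T1\leq18\kappa\theta^3\sqrt{D_{k+1}}\leq\tfrac18D_{k+1}+648\kappa^2\theta^6 .
\]

\emph{Step 4: summation.}
For $\theta\leq1/5$, both $\theta^2$ and $72\theta^4$ are at most $1/8$.
Inserting the three bounds into \eqref{eq:energy} and doubling yields
\[
E_{k+1}+D_{k+1}\leq E_k+\tfrac12D_k+C\theta^6(E_k+\kappa^2).
\]
Summing over $k<n$ and applying the discrete Gronwall inequality,
\[
E_n+\frac12\sum_{k=1}^nD_k\leq C\theta^6\sum_{k<n}(E_k+\kappa^2)\leq\kappa^2\bigl(e^{Cn\theta^6}-1\bigr).
\]
Finally, $N\theta^6=M^6\tau^2/\eps^6$ and $N\beta=32M^2/\eps^2\geq2$.
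Averaging the first identity in \eqref{eq:identities} over $k$ proves \eqref{eq:density}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Under \eqref{eq:cube}, $N\theta^6$ is bounded for large $N$, so $\theta\to0$.
Since $\eps\to0$ and smooth fields are dense in $L^2$, also $\kappa\to0$.
Proposition~\ref{prop:density} therefore gives
\begin{equation}
\label{eq:uniform}
\int_0^1\norm{\rho_{\lfloor Nt\rfloor}-1}\,\rd t\to0 .
\end{equation}
The path $X^N(t)$ differs from the uniformly Lipschitz path $X_0+\int_0^tf(X_{\lfloor Nt'\rfloor})\,\rd t'$ by at most $\eps\max_{t\leq1}|W_t|$.
This proves tightness.
Let $X^N\to Y$ in law along a subsequence.

For continuous $g\colon[0,1]\times\TT^d\to\R$, \eqref{eq:uniform} gives $\EE\int_0^1g(t,Y(t))\,\rd t=\int_0^1\int g\,\rd\lambda\,\rd t$.
Thus $Y(t)\sim\lambda$ for almost every $t$, and hence for all $t$ by continuity.

For a bounded Borel vector field $g$ and a path $x$, let
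\[
\mathcal R_g(x)\defeq\sup_{t\leq1}\Bigl|x(t)-x(0)-\int_0^tg(x(t'))\,\rd t'\Bigr| .
\]
If $g$ is continuous, then so is $\mathcal R_g$, and along the subsequence
\[
\EE\mathcal R_g(Y)\leq\liminf_N\EE\mathcal R_g(X^N)
\leq\limsup_N\int_0^1\ip{|f-g|}{\rho_{\lfloor Nt\rfloor}}\,\rd t=\norm{f-g}_{L^1(\lambda)} .
\]
Since $Y(t)\sim\lambda$, we also have $\EE|\mathcal R_f(Y)-\mathcal R_g(Y)|\leq\norm{f-g}_{L^1(\lambda)}$.
Letting $g\to f$ in $L^1(\lambda)$ shows that $\mathcal R_f(Y)=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
First let $u\sim\lambda$.
By Proposition~\ref{prop:limits} and Assumption~\ref{ass:unique}, $X^N$ converges in law to $z(\cdot\,;u)$.
Given $\eta>0$, choose a continuous map $\tilde z\colon[-\pi,\pi]^d\to C([0,1];\R^d)$ with $\EE\norm{z(\cdot\,;u)-\tilde z(u)}_\infty\leq\eta$.
The functional $x\mapsto1\wedge\norm{x-\tilde z(x(0))}_\infty$ is bounded and continuous, and $X^N(0)=u$.
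Hence
\[
\limsup_N\EE\bigl[1\wedge\norm{X^N-z(\cdot\,;u)}_\infty\bigr]\leq2\eta .
\]
So $X^N\to z(\cdot\,;u)$ in $\lambda\otimes\nu$-probability, and therefore in $\mu_0\otimes\nu$-probability, as $\mu_0\ll\lambda$.
Since $O$ is continuous, $e^{-\Phi_N}\to e^{-\Phi}$ in probability.
Bounded convergence and Lemma~\ref{lem:stability} give \eqref{eq:convergence}.
\end{proof}

\subsection*{The construction for Theorems~\ref{thm:necessary} and~\ref{thm:rk}}

It suffices to take $d=3$, since further coordinates can be given zero velocity and a uniform prior.
We treat two cases together.
In \emph{case E}, the method is Euler's, and $N\to\infty$ along a subsequence on which $N\eps_N^3\to0$.
In \emph{case RK}, the method satisfies Assumption~\ref{ass:rk} and $\eps_N>0$.
From now on, constants $c,C>0$ and those implied by $O(\cdot)$ depend only on the method.

We write $X_k^{(i)}$ for the components of $X_k$, $e_i$ for the coordinate vectors, and $\mathcal F_k$ for the $\sigma$-algebra generated by $u$ and $(W_t)_{t\leq k\tau}$.
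Put
\[
r\defeq\eps+\sqrt\tau,\qquad\omega\defeq\eps\max_{t\leq1}|W_t| .
\]
Then $r\to0$, $\EE\omega\leq Cr$, and $\tau+\delta=r\sqrt\tau\leq r^2$.

Call a Borel field $f$ on $\TT^3$ \emph{tame} if
\[
|f_1-1|\leq\frac{1}{2\sum_i|b_i|},\qquad|f_2|\leq1,\qquad|f_3|\leq3,\qquad f_3=0\ \text{ for }0\leq x_1<\pi .
\]
There is a constant $C_0$ such that, for tame $f$, all stage points of $x$ lie at distance less than $C_0\tau$ from $x$.
Moreover, for $j\leq k$,
\begin{equation}
\label{eq:clock}
\tfrac12(k-j)\tau-2\omega\leq X_k^{(1)}-X_j^{(1)}\leq\tfrac32(k-j)\tau+2\omega .
\end{equation}
Consequently, for every interval $\mathcal I\subset\R$,
\begin{equation}
\label{eq:occupation}
\tau\,\#\{k\leq N:X_k^{(1)}\in\mathcal I\}\leq2|\mathcal I|+4\omega+\tau .
\end{equation}

We next define the field in one slab.
Its parameters are $s\in[-1/10,0)$, a phase $\varphi\in\R$, an amplitude $a_*>0$, lengths $\ell$ and $L$ that are reciprocals of integers, and a smooth function $\chi$ on $\TT^2$ with mean zero and $|\chi|\leq3$.
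Assume that $2\pi\ell<|s|$, and let $s'$ be the point of $s+2\pi\ell\ZZ$ in $[-2\pi\ell,0)$.
The \emph{slab} is $\{s\leq x_1<s'\}$.
Introduce the variables
\[
q(x)\defeq\Bigl(\frac{x_1-s}{\ell},\frac{x_2}{\ell}\Bigr)\in\TT^2,\qquad\zeta(x)\defeq\frac{x_3}{L}-\varphi,
\]
and put $Q_k\defeq q(X_k)$ and $\zeta_k\defeq\zeta(X_k)$.
With $\bar\chi(q_1)$ denoting the mean of $\chi(q_1,\cdot)$, let
\begin{align*}
V(q)&\defeq(\sin q_1\cos q_2,\,-\cos q_1\sin q_2),\\
U(q)&\defeq\Bigl(\int_0^{q_1}\bar\chi(t)\,\rd t,\ \int_0^{q_2}\bigl(\chi(q_1,t)-\bar\chi(q_1)\bigr)\,\rd t\Bigr).
\end{align*}
These fields are smooth and periodic, with $\Div V=0$, $\Div U=\chi$ and $|U|\leq C$.
Define
\begin{equation}
\label{eq:slab}
H(x)\defeq\Bigl(a_*V(q)+\frac{\ell}{L}\cos\zeta\;U(q),\ -\sin\zeta\;\chi(q)\Bigr)\in\R^2\times\R
\end{equation}
in the slab, and $H\defeq0$ on the rest of $\TT^3$.
In the slab, $\Div H=L^{-1}\cos\zeta\,(\Div U-\chi)=0$.
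On both faces the normal component $H_1$ vanishes, because $U_1=V_1=0$ when $q_1\in2\pi\ZZ$.
Hence $H$ is divergence-free on $\TT^3$.

\begin{lemma}[Spurious drift]
\label{lem:drift}
For large $N$ one can choose $\ell$, $L$, $a_*$, $\chi$, a number $m\in(0,C]$, and a function $\psi$ on $\TT^2$ with $|\psi|\leq C$, none depending on $s$ or $\varphi$, such that $e_1+H$ is tame,
\begin{equation}
\label{eq:scales}
\ell\leq2r^2,\qquad r/L\to0,\qquad m/L\to\infty,
\end{equation}
and the following holds.
If $f=e_1+H$ in the slab, and all stage points of $X_j$ lie in the slab, then
\begin{equation}
\label{eq:drift}
\frac{(\Psi^\tau(X_j)-X_j)_3}{\tau}
=-\sin\zeta_j\,\Bigl(m+\psi(Q_j)-\EE[\psi(Q_{j+1})\mid\mathcal F_j]\Bigr)+O(r).
\end{equation}
\end{lemma}

\begin{proof}
In each case we shall find $m$ with $r/m\to0$, and then take $\sqrt{rm}\leq L\leq2\sqrt{rm}$.
This gives the two limits in \eqref{eq:scales}.
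It also gives $\tau/L\leq r$ for large $N$, and $\ell/L\to0$ once $\ell\leq2r^2$.

\emph{Case E.}
Choose $\ell$ with $r\sqrt\tau\leq\ell\leq2r\sqrt\tau$.
Put $\vartheta\defeq\tau/\ell$ and $\sigma\defeq\delta/\ell$, both of which are at most $1$.
Let $a_*\defeq1/4$ and
\[
\psi(q)\defeq\cos2q_2,\qquad
\tilde\psi(q)\defeq e^{-2\sigma^2}\cos\bigl(2q_2-\tfrac{\vartheta}{2}\cos q_1\sin q_2\bigr),\qquad
m\defeq\int\tilde\psi\,\rd\lambda .
\]
Set $\chi\defeq m+\psi-\tilde\psi$.
Then $\chi$ has mean zero, $|\chi|\leq3$, and $e_1+H$ is tame for large $N$.

If $X_j$ is in the slab and $Q_j=q$, then the second component of $Q_{j+1}$ equals $q_2-\frac\vartheta4\cos q_1\sin q_2+O(\tau/L)$ plus an independent centred Gaussian variable of variance $\sigma^2$.
Hence $\EE[\psi(Q_{j+1})\mid\mathcal F_j]=\tilde\psi(Q_j)+O(r)$.
Since $f_3(X_j)=-\sin\zeta_j\,\chi(Q_j)$, this proves \eqref{eq:drift}.

To compute $m$, let $q_\pm\defeq q_2\pm q_1$.
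Under $\lambda$ these angles are independent and uniform, and the argument of the cosine in $\tilde\psi$ is
\[
\bigl(q_+-\tfrac\vartheta4\sin q_+\bigr)+\bigl(q_--\tfrac\vartheta4\sin q_-\bigr).
\]
The Bessel function $J_1(t)=\frac1{2\pi}\int_0^{2\pi}e^{i(x-t\sin x)}\,\rd x$ is real and satisfies $J_1(t)\geq t/4$ on $[0,1]$.
Therefore
\[
m=e^{-2\sigma^2}J_1(\vartheta/4)^2\geq c\vartheta^2\geq\frac{c\tau}{4r^2},
\qquad
\frac rm\leq\frac{Cr^3}{\tau}\leq C\bigl(N\eps^3+\sqrt\tau\bigr)\to0 .
\]

\emph{Case RK.}
Let $S_i\defeq\mathrm{id}+\vartheta\sum_{j<i}a_{ij}V\circ S_j$ be the stage maps of the method for the field $V$ on $\TT^2$ with step $\vartheta$.
For small $\vartheta>0$ they are diffeomorphisms that fix $0$.
Since $DV(0)=\operatorname{diag}(1,-1)$, we have $DS_i(0)=\operatorname{diag}(\Pi_i(\vartheta),\Pi_i(-\vartheta))$, where $\Pi_i(t)\defeq1+t\sum_{j<i}a_{ij}\Pi_j(t)$.
The signed measure $\sum_ib_i(S_i)_\#\lambda$ thus has a smooth density $\varrho$ of mean $1$, with
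\[
\varrho(0)=\sum_i\frac{b_i}{\Pi_i(\vartheta)\Pi_i(-\vartheta)} .
\]
Here $\Pi_1=1$, while for $i\geq2$ the polynomial $\Pi_i$ is non-constant because $\Pi_i'(0)=c_i\neq0$.
The rational function on the right tends to $b_1\neq1$ at infinity, so it takes the value $1$ only finitely often.
Fix a small $\vartheta$, independent of $N$, with $\varrho(0)\neq1$, and put
\[
\chi\defeq\frac{\varrho-1}{\norm{\varrho-1}_\infty},\qquad
m\defeq\int\chi\varrho\,\rd\lambda=\frac{\norm{\varrho-1}^2}{\norm{\varrho-1}_\infty}>0,\qquad
\psi\defeq\sum_ib_i\,\chi\circ S_i-m .
\]
Then $\chi$ and $\psi$ have mean zero, and $r/m\to0$ because $m$ is constant.

Choose the integer $1/\ell$ so that
\begin{enumerate}
\item[(i)] $\ell\leq\tau^2$;
\item[(ii)] the Gaussian measure with covariance $(\delta/\ell)^2\,\mathrm{Id}$, wrapped onto $\TT^2$, has density uniformly within $\tau$ of $1$;
\item[(iii)] $\dist(c_i\tau/\ell,2\pi\ZZ)\leq\tau$ for all $i$.
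\end{enumerate}
The first two conditions hold for all large integers, since $\delta>0$.
The third holds for infinitely many, by Dirichlet's simultaneous approximation theorem.
Let $a_*\defeq\vartheta\ell/\tau$.
As $a_*\to0$, the field $e_1+H$ is tame for large $N$.

If all stage points $\Xi_i$ of $X_j$ lie in the slab, then $\zeta(\Xi_i)=\zeta_j+O(r)$ and, by (iii),
\[
q(\Xi_i)=Q_j+\vartheta\sum_{i'<i}a_{ii'}V(q(\Xi_{i'}))+O(r)\quad\text{in }\TT^2 .
\]
Induction on $i$ gives $q(\Xi_i)=S_i(Q_j)+O(r)$.
Hence $\sum_ib_if_3(\Xi_i)=-\sin\zeta_j\,(m+\psi(Q_j))+O(r)$.
By (ii), $\EE[\psi(Q_{j+1})\mid\mathcal F_j]=O(\tau)$, and \eqref{eq:drift} follows.
\end{proof}

\begin{lemma}[A trap for one step size]
\label{lem:trap}
Let $s\in[-1/10,0)$ and $\eta\in(0,1)$.
Let $\mu_0$ be concentrated on $\{-1/5\leq x_1<s\}$, and let the values of a tame field be prescribed on $\{-\pi\leq x_1<s\}$.
For all large $N$, in case E along the chosen subsequence, there exist a field $H$ as in Lemma~\ref{lem:drift} with $s'\in(s/2,0)$, and an open set $K\subset\TT$ with $\lambda(K)\leq\eta$, with the following property.
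For every tame $f$ that takes the prescribed values and equals $e_1+H$ in the slab, the event
\[
\omega\leq\eta/10\quad\text{and}\quad X_k^{(3)}\in K\ \text{ for all $k\leq N$ with }X_k^{(1)}\geq0
\]
has $\mu_0\otimes\nu$-probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Take the parameters from Lemma~\ref{lem:drift}; then $s'\to0$.
All estimates below are uniform in $f$ and $\varphi$.

\emph{Step 1: choice of phase.}
Let $k_0$ be the first index with $X_k^{(1)}\notin(-1,s-C_0\tau)$, and $k_1$ the first with $X_k^{(1)}\geq s'$.
Either is set to $N$ if no such index exists.
The steps before $k_0$ use only prescribed values of $f$, so the law of $X_{k_0}$ depends neither on $\varphi$ nor on the rest of $f$.
The probability that $\dist(\zeta_{k_0},\pi+2\pi\ZZ)<\eta$, averaged over $\varphi\in[0,2\pi)$, equals $\eta/\pi$.
Fix $\varphi$ for which it is at most $\eta/\pi$, and let
\[
K\defeq\{x_3:\dist(x_3/L-\varphi,2\pi\ZZ)<2\eta\},\qquad\lambda(K)=2\eta/\pi .
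\]

We work on the event $\{\omega\leq\eta/10\}$, whose probability tends to $1$.
There, \eqref{eq:clock} gives $-1<X_k^{(1)}<2$ for all $k$, and $X_N^{(1)}>0$.
So both indices are attained, $k_0\leq k_1$, and $|X_{k_0}^{(1)}-s|\leq C(\tau+\omega)$.
By \eqref{eq:clock} again, with probability tending to $1$,
\begin{equation}
\label{eq:duration}
(k_1-k_0)\tau\geq\tfrac23|s|-C(\ell+\tau+\omega)\geq\tfrac12|s| .
\end{equation}

\emph{Step 2: averaging.}
Suppose that $k_0\leq j<k_1$ and that some stage point of $X_j$ lies outside the slab.
Then $X_j^{(1)}$ belongs to $[s-C_0\tau-2\omega,\,s+C_0\tau]$ or to $[s'-C_0\tau,\,s']$.
By \eqref{eq:occupation}, there are at most $C(\omega+\tau)/\tau$ such $j$, and for them \eqref{eq:drift} holds with error $O(1)$ in place of $O(r)$.
For the other $j\in[k_0,k_1)$ it holds as stated.

Write $\psi_j\defeq\psi(Q_j)$ and $\Delta_j\defeq\psi_{j+1}-\EE[\psi_{j+1}\mid\mathcal F_j]$.
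For $k_0\leq k\leq k_1$ we obtain
\[
X_k^{(3)}-X_{k_0}^{(3)}=-\tau\sum_{j=k_0}^{k-1}\sin\zeta_j\,\bigl(m+\psi_j-\psi_{j+1}+\Delta_j\bigr)+O(r+\omega).
\]
Summation by parts bounds the contribution of $\psi_j-\psi_{j+1}$ by $C\tau(1+\sum_{j<N}|\zeta_{j+1}-\zeta_j|)$.
This has expectation at most $C(\tau+(\tau+\delta)/L)\leq Cr$.
The contribution of $\Delta_j$ is at most $2\max_{n\leq N}|\tau\sum_{j<n}\Delta_j\sin\zeta_j|$.
The summands are bounded martingale differences, so by Doob's inequality this has expectation at most $C\sqrt\tau\leq Cr$.
Dividing by $L$, we find that
\begin{equation}
\label{eq:averaged}
\zeta_k=\zeta_{k_0}-h\sum_{j=k_0}^{k-1}\sin\zeta_j+\xi_k,\qquad h\defeq\frac{m\tau}{L},\qquad k_0\leq k\leq k_1,
\end{equation}
where $\xi_{k_0}=0$ and $\max_k|\xi_k|$ is bounded by a random variable of expectation at most $Cr/L$.
By \eqref{eq:scales}, $h\leq\eta/4$ for large $N$, and $\max_k|\xi_k|\leq\eta/4$ with probability tending to $1$.

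\emph{Step 3: contraction.}
Suppose that these two bounds and \eqref{eq:duration} hold, and that $\dist(\zeta_{k_0},\pi+2\pi\ZZ)\geq\eta$.
After subtracting a common multiple of $2\pi$ from all $\zeta_k$, we have $|\zeta_{k_0}|\leq\pi-\eta$.
By \eqref{eq:averaged}, $\bar\zeta_k\defeq\zeta_k-\xi_k$ satisfies $\bar\zeta_{k+1}=\bar\zeta_k-h\sin(\bar\zeta_k+\xi_k)$.

If $\eta/2\leq|\bar\zeta_k|\leq\pi-\eta$, then the sine has the sign of $\bar\zeta_k$ and modulus at least $\sin(\eta/4)$.
If $|\bar\zeta_k|<\eta/2$, then $|\bar\zeta_{k+1}|\leq3\eta/4$.
By induction,
\[
|\bar\zeta_{k+1}|\leq\max\bigl\{3\eta/4,\ |\bar\zeta_k|-h\sin(\eta/4)\bigr\},\qquad k_0\leq k<k_1 .
\]
Since $(k_1-k_0)h\geq|s|m/(2L)\to\infty$, we conclude that $|\zeta_{k_1}|\leq\eta$ for large $N$.

\emph{Step 4: after the slab.}
For $j\geq k_1$ we have $X_j^{(1)}\geq-2\pi\ell-2\omega$.
As $f$ is tame, $\Psi^\tau$ leaves the third coordinate of $X_j$ unchanged when $X_j^{(1)}\geq C_0\tau$.
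By \eqref{eq:occupation},
\[
\max_{k_1\leq k\leq N}|\zeta_k-\zeta_{k_1}|\leq C(\ell+\tau+\omega)/L,
\]
which is less than $\eta$ with probability tending to $1$.
Thus $X_k^{(3)}\in K$ for all $k\geq k_1$, outside an event of probability at most $\eta/\pi+o(1)$.
Every $k$ with $X_k^{(1)}\geq0$ satisfies $k\geq k_1$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:necessary} and~\ref{thm:rk}]
\emph{The field.}
Let $w\in(0,1/10]$, to be chosen last, and let $\mu_0$ be uniform on $[-2w,-w)\times\TT^2$.
Put $s_1\defeq-w$, and $f\defeq e_1$ on $\{-\pi\leq x_1<s_1\}$.
Given $f$ on $\{-\pi\leq x_1<s_n\}$, apply Lemma~\ref{lem:trap} with $s=s_n$ and $\eta=2^{-n}w^2$, for some $N=N_n\geq n/w$.
This yields $H_n$, $K_n$ and $s_{n+1}\defeq s'$, and we set $f\defeq e_1+H_n$ on $\{s_n\leq x_1<s_{n+1}\}$.
Since $s_n\uparrow0$, the definition is completed by
\[
f(x)\defeq e_1+\mathbf 1_K(x_3)\,e_2\quad\text{for }0\leq x_1<\pi,\qquad K\defeq\bigcup_nK_n,\qquad\lambda(K)\leq w^2 .
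\]
The field $f$ is tame, so $|f|\leq4$ and the conclusion of Lemma~\ref{lem:trap} applies to it for every $n$.
It is divergence-free, being the $L^1$-convergent sum of $e_1$, the fields $H_n$, and a field in the direction $e_2$ that does not depend on $x_2$.

\emph{The exact flow.}
Every solution of \eqref{eq:ivp} has $\dot z_1\geq1/2$ almost everywhere.
On each slab $f$ is the restriction of a smooth field, so a solution that starts in or enters the slab is uniquely determined until it reaches the next one.
Being Lipschitz in time, it has a unique limit on $\{x_1=0\}$.
In each of the two remaining regions, solutions are uniquely determined straight lines.
Concatenating these pieces shows that \eqref{eq:ivp} has exactly one solution for every $u$.
Hence Assumption~\ref{ass:unique} holds, and $z(1;\cdot)$ preserves $\lambda$.

For $u\sim\mu_0$ and $t\in[4w,1]$ we have $0\leq z_1(t)<\pi$, so $z_3$ is constant on that time interval.
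If $z_3(1)\notin K$, then $|z_2(1)-u_2|\leq4w$.
Since $\mu_0\leq(2\pi/w)\lambda$, the event $z_3(1)\in K$ has probability at most $2\pi w$.
Thus
\begin{equation}
\label{eq:exact}
|z_2(1;u)-u_2|\leq4w\quad\text{with probability at least }1-2\pi w .
\end{equation}

\emph{The numerical flow.}
Let $N=N_n$, so that $\tau\leq w$, and consider the event in Lemma~\ref{lem:trap}.
On it $\omega\leq w$, so \eqref{eq:clock} gives $C_0\tau\leq X_k^{(1)}<2$ whenever $k\tau\geq Cw$.
For these $k$, all stage points of $X_k$ lie in $\{0\leq x_1<\pi\}$ and have third coordinate $X_k^{(3)}\in K$.
The map $\Psi^\tau$ therefore increases the second coordinate by exactly $\tau$.
It follows that
\begin{equation}
\label{eq:numerical}
|X_N^{(2)}-u_2-1|\leq Cw\quad\text{with probability at least }1-w .
\end{equation}

\emph{The posteriors.}
Take $O(z)\defeq(\cos z_2(1),\sin z_2(1))$, $y\defeq(1,0)$ and $\Gamma\defeq\gamma^2\,\mathrm{Id}$.
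Then
\[
e^{-\Phi}=\Lambda(z_2(1;u)),\qquad e^{-\Phi_N}=\Lambda(X_N^{(2)}),\qquad\Lambda(t)\defeq\exp\bigl(-(1-\cos t)/\gamma^2\bigr).
\]
For $b\in\{0,1\}$, let $\mu^{(b)}$ be the probability measure with $\mu_0$-density proportional to $\Lambda(u_2+b)$.
Since $u_2$ is uniform under $\mu_0$, neither the normalising constants nor $\dhh(\mu^{(0)},\mu^{(1)})$ depend on $w$.
As $\gamma\to0$, these measures concentrate near $u_2=0$ and $u_2=-1$ respectively.
Fix $\gamma$ such that $\dhh(\mu^{(0)},\mu^{(1)})>\alpha$.

The function $\Lambda$ is bounded and Lipschitz.
Apply Lemma~\ref{lem:stability} with $-\log\Lambda(u_2+b)$ as the deterministic potential.
By \eqref{eq:exact} and \eqref{eq:numerical}, there is a constant $C_\gamma$, independent of $w$ and $n$, such that for $N=N_n$
\[
\dhh(\mu^{(0)},\mu)^2\leq C_\gamma w,\qquad
\dhh(\mu^{(1)},\muM)^2\leq C_\gamma w,\qquad
\EE_\nu\bigl[\dhh(\mu^{(1)},\muS)^2\bigr]\leq C_\gamma w .
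\]
By the triangle and Jensen inequalities, both $\dhh(\mu,\muM)$ and $\EE_\nu[\dhh(\mu,\muS)]$ are at least $\dhh(\mu^{(0)},\mu^{(1)})-2\sqrt{C_\gamma w}$ for every $N=N_n$.
This exceeds $\alpha$ if $w$ is small enough, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:p}]
Here $N\eps_N^3=c^3N^{1-3p}$.
Apply Theorem~\ref{thm:sufficient} if $p\leq1/3$, and Theorem~\ref{thm:necessary} if $p>1/3$.
\end{proof}

\end{document}
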